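# LOCAL CONVERGENCE OF AN INTERIOR-POINT PENALTY METHOD FOR MPECs AT SOLUTIONS OF FINITE ORDER, WITH OR WITHOUT MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We prove local convergence of an interior-point penalty method to solutions which need not be KKT points, satisfy a constraint qualification, or be isolated. We assume that the objective plus a multiple of the $b$-th root of the infeasibility grows at least like the $a$-th power of the distance to the solution ($a\ge1$, $b\ge2$), and that the data have at least $ab$ continuous derivatives. The penalty $\rho$ must start large and may grow geometrically. Each subproblem is solved to stationarity within $O(1/\rho)$ by any descent method with suitably bounded steps. For integers $a$ and $b$, the number of derivatives, the rate of convergence and our limit on the growth of the penalty are best possible. The growth condition holds, for some $a$ and $b$, at every strict local minimum of an analytic problem and at every local minimum in a generic finite-parameter family of smooth MPECs.

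## 1. INTRODUCTION

Problems of design and pricing often require an optimization over the equilibria of a system, and so lead to a *mathematical program with equilibrium constraints* (MPEC). Written as a nonlinear program, an MPEC violates the standard constraint qualifications, and its solutions may have no Lagrange multipliers. Interior-point penalty methods have nevertheless been seen to find such solutions [4]. Sen and Shanno [18] offer a partial explanation, in the tradition of [10]: every strict local minimum is a limit of local minima of the penalized problems. They suggest that, pathologies aside, the method will often follow such a sequence, but they do not prove it. Their global analysis also uses very small increases of the penalty, and they leave dynamic updates to future work.

The difficulty is that a solver returns only an approximate stationary point of each subproblem, and each increase of the penalty raises the merit function. Without multipliers the increases never stop. The iterates then have infinitely many opportunities to be caught at some other stationary point.

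The existing local theory excludes this situation. Anitescu proves convergence under quadratic growth together with a constraint qualification [1] or the existence of multipliers [2]. The fast local convergence of the interior-point penalty method in [13] requires MPEC-LICQ and a second-order condition. The recent local analyses [16] and [20] also concern strongly stationary points, that is, KKT points. The penalty estimates in [12] assume a strict constraint qualification and second-order sufficiency. Piecewise SQP methods [15] can dispense with strong stationarity, but they rely on regularity of the branches of the feasible set. For polynomial and definable data, [3] studies the convergence of exact central paths rather than that of an algorithm.

The intent of this paper is to prove local convergence from a growth condition and finite smoothness alone. We say that a solution $x^*$ has order $(a,b)$ if $f+K\nu^{1/b}$ grows at least like $\|x-x^*\|^a$, where $\nu$ is the infeasibility. Suppose the data are $C^q$ with $q\ge ab$, the initial penalty is large, and the starting point is close to $x^*$ (how close depends on that penalty). Suppose also that the subproblems are solved to accuracy $O(1/\rho_k)$ by descent with suitably bounded steps. We show that the method converges to $x^*$ whenever $\rho_k$ increases to infinity with

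$$\rho_{k+1}=O(\rho_k^{\kappa}),\qquad \kappa=\frac{b}{b-1}\Big(1-\frac aq\Big)\ge1 .$$

For integers $a$ and $b$ this is sharp. With slightly less than $ab$ continuous derivatives the method can fail however slowly the penalty is raised, and with $C^q$ data it can fail for any larger exponent $\kappa$.

The main tool is that the duality gap bound of convex programming holds near any feasible point of any smooth problem, up to a constant and a Taylor remainder, for multipliers of any size. It extends to systems of inequalities an inequality of Bochnak and Łojasiewicz [6]. The closest use of such ideas that we know is [8], where quadratic growth of a semialgebraic function is related to the stability of a critical point. The form of our result follows the capture theorem for unconstrained descent methods [5].

Section 2 proves the duality inequality. Section 3 reviews penalty methods for MPECs and shows which solutions have finite order. Section 4 describes the algorithm, section 5 proves its convergence, including a version in which the penalty changes after every step, and section 6 shows that the main theorem is sharp.

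## 2. A DUALITY INEQUALITY FOR NONCONVEX PROBLEMS

The problem considered is

$$(1)\qquad \min f(x)\quad\text{s.t. } h_i(x)\le0,\ i=1,\dots,m,$$

where $x\in R^n$ and all functions have locally Lipschitz gradients. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. The letter $C$ denotes a positive constant which may change from line to line.

Let $x^*$ be feasible, and put $\phi_0=f-f(x^*)$ and $\phi_i=h_i$ for $i\ge1$. If these functions are convex then $\phi_i(x)\le\nabla\phi_i(x)^T(x-x^*)$. Hence for all weights $\lambda_0,\dots,\lambda_m\ge0$,

$$(2)\qquad \sum_i\lambda_i\phi_i(x)^+\le\|x-x^*\|\,\Big\|\sum_i\lambda_i\nabla\phi_i(x)\Big\|+\sum_i\lambda_i\phi_i(x)^- .$$

This is the familiar bound on the objective error by dual infeasibility and complementarity. Locally, convexity can be dropped.

**Theorem 1.** *Let $x^*$ be feasible for (1), and let the data be $C^q$ near $x^*$, $q\ge1$. There are a constant $C$, a neighborhood $U$ of $x^*$ and a function $\omega\ge0$ with $\omega(s)\to0$ as $s\to0$, such that for all $x\in U$ and all $\lambda\ge0$, with $s=\|x-x^*\|$,*

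$$(3)\qquad \sum_i\lambda_i\phi_i(x)^+\le C\Big(s\,\Big\|\sum_i\lambda_i\nabla\phi_i(x)\Big\|+\sum_i\lambda_i\phi_i(x)^-\Big)+\|\lambda\|_1\,\omega(s)\,s^q .$$

*If the data are real analytic near $x^*$, we may take $\omega=0$.*

*Proof.* Let $x^*=0$. By homogeneity we may restrict $\lambda$ to the unit simplex. Suppose first that the data are analytic and that (3) with $\omega=0$ fails for every $C$ and $U$. Then the set $S$ of triples $(x,\lambda,t)$ with $\lambda$ in the simplex, $t>0$ and

$$\|x\|\,\Big\|\sum_i\lambda_i\nabla\phi_i(x)\Big\|+\sum_i\lambda_i\phi_i(x)^-<t\sum_i\lambda_i\phi_i(x)^+$$

has a point $(0,\bar\lambda,0)$ in its closure. Splitting according to the signs of the $\phi_i$ and squaring to remove the norms shows that $S$ is semianalytic. The curve selection lemma [14] states that a point in the closure of a semianalytic set is the initial point of an analytic curve which lies in the set for all small $\tau>0$. Let $(x(\tau),\lambda(\tau),t(\tau))$ be such a curve.

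Since $\phi_i(0)^+=0$ for all $i$, the function $x(\tau)$ is not identically zero. If it vanishes to order $N_0$, then $\tau\|x'(\tau)\|\le2N_0\|x(\tau)\|$ for small $\tau$.

Each $z_i(\tau)=\phi_i(x(\tau))$ either vanishes identically or has a finite order $n_i\ge0$ at zero, in which case $\tau z_i'=(n_i+O(\tau))z_i$. If $z_i$ is positive for small $\tau>0$, then $n_i\ge1$, because $z_i(0)\le0$. So for some $N$ and all small $\tau>0$,

$$\tau z_i'\ge\tfrac12z_i^+-Nz_i^-,\qquad i=0,\dots,m .$$

We multiply by $\lambda_i(\tau)$, sum, and use $z_i'=\nabla\phi_i^Tx'$. With the definition of $S$ this gives

$$\tfrac12\sum_i\lambda_iz_i^+\le2N_0\|x\|\,\Big\|\sum_i\lambda_i\nabla\phi_i\Big\|+N\sum_i\lambda_iz_i^-\le(2N_0+N)\,t\sum_i\lambda_iz_i^+ .$$

The last sum is positive on $S$ and $t(\tau)\to0$, a contradiction.

For $C^q$ data, apply the analytic case to the Taylor polynomials $T_i$ of degree $q$, which satisfy $T_i(0)\le0$. Since

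$$|\phi_i(x)-T_i(x)|+\|x\|\,\|\nabla\phi_i(x)-\nabla T_i(x)\|=o(\|x\|^q),$$

replacing $T_i$ by $\phi_i$ changes each side by at most $\|\lambda\|_1\,o(s^q)$. $\square$

Note that $x^*$ was not assumed to be a minimum, and that $C$ does not depend on the size of $\lambda$.

## 3. PENALTY METHODS AND MPECs

We write an MPEC as

$$(4)\qquad \min f(x)\quad\text{s.t. } G(x)\ge0,\ H(x)\ge0,\ G(x)^TH(x)\le0,\ g(x)\le0,\ c(x)=0 .$$

Replacing each equation by two inequalities puts it in the form (1). Let $h_0=0$, and let $\nu(x)=\max_{0\le i\le m}h_i(x)$ be the $\ell_\infty$ norm of the infeasibility. As in the global mode of [18], all constraints are relaxed, giving the problem $P_\rho$:

$$(5)\qquad \min f(x)+\rho\zeta\quad\text{s.t. } h_i(x)\le\zeta,\ i=0,\dots,m .$$

This amounts to minimizing $\Phi_\rho=f+\rho\nu$.

A *branch* of (4) is the constraint system obtained by replacing complementarity, for each $i$, by either $G_i=0\le H_i$ or $H_i=0\le G_i$. Near a feasible point $x^*$ we have $G_iH_i\ge-C\nu$ for each $i$. Hence $G_iH_i\le C\nu$ and $|\min(G_i,H_i)|\le C\nu^{1/2}$. It follows that every $x$ near $x^*$ violates some branch through $x^*$ by at most $C\nu(x)^{1/2}$.

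**3.1. The Order of a Solution.** If $x^*$ is not a KKT point then $\Phi_\rho$ is not exact for any $\rho$. A fractional power of $\nu$ may still be exact [15], and our growth condition is a strict form of this property. It is used only in the analysis.

**Definition 1.** *Let $a\ge1$ and $b\ge2$. A feasible point $x^*$ is a solution of order $(a,b)$ if there are $K,\gamma>0$ such that, for all $x$ near $x^*$,*

$$(6)\qquad f(x)+K\nu(x)^{1/b}\ge f(x^*)+\gamma\|x-x^*\|^a .$$

*It has finite order if this holds for some $a$ and $b$.*

Such a point is a strict local minimum. We compare (6) with the condition

$$(7)\qquad \max\{f(x)-f(x^*),\nu(x)\}\ge\gamma\|x-x^*\|^p\quad\text{for } x \text{ near } x^*,$$

which for $p=2$ is the quadratic growth condition (QGC) of [2] and [18].

**Proposition 1.** *Let $x^*$ be feasible.*

*(i) If (7) holds with $p\ge2$, then $x^*$ has order $(p,p)$. If moreover $x^*$ is not a KKT point, it has order $(p-1,p)$.*

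*(ii) If the data are analytic near $x^*$ and $x^*$ is a strict local minimum, it has finite order.*

*(iii) Suppose that each branch of (4) through $x^*$ is affine or satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) at $x^*$, and that $f(x)\ge f(x^*)+\gamma\|x-x^*\|^2$ for feasible $x$ near $x^*$. Then $x^*$ has order $(2,2)$.*

*Proof.* Let $x^*=0$, $f(0)=0$ and $s=\|x\|$, so that $|f(x)|\le Cs$.

(i) Wherever $\nu\ge\gamma's^p$ for a fixed $\gamma'>0$, we have $f+K\nu^{1/p}\ge s$ for large $K$. With (7) this gives order $(p,p)$.

If $0$ is not a KKT point, Farkas' lemma gives $d$ with $\nabla f(0)^Td=-2$ and $\nabla h_i(0)^Td\le0$ for all active $i$. It suffices to show that at each small $x$ either $\nu\ge\gamma's^p$ or $f\ge\gamma's^{p-1}$. Put $t=f(x)$. The first alternative holds if $t<0$, and the second if $t\|d\|>s/2$. Otherwise $x'=x+td$ satisfies $f(x')\le0$, $\|x'\|\ge s/2$ and $\nu(x')\le\nu(x)+Cst$. Then (7) at $x'$ gives $\nu(x)+Cst\ge\gamma(s/2)^p$, so again one alternative holds.

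(ii) The function $\max\{f,\nu\}$ is continuous, semianalytic, and positive on a punctured neighborhood of $0$. By the Łojasiewicz inequality [14] it is bounded below by a power of $s$, which is (7).

(iii) For an affine system, or one satisfying MFCQ, the distance to the solution set is locally at most a constant times the violation [7]. So there is a feasible $\hat x$ with $\|x-\hat x\|\le C\nu(x)^{1/2}$. Then $f(x)\ge\gamma\|\hat x\|^2-C\|x-\hat x\|\ge\frac\gamma2s^2-C\nu(x)^{1/2}$. $\square$

At a solution of finite order, theorem 1 gives an error bound which does not depend on any algorithm.

**Corollary 1.** *Let $x^*$ have order $(a,b)$, let the data be $C^q$ near $x^*$ with $q\ge a$, and let $A>0$. There is a constant $C$ such that for all $x$ near $x^*$, with $s=\|x-x^*\|$, and all $y\ge0$ with $\|y\|_1s^{q-a}\le A$,*

$$(8)\qquad s^a+|f(x)-f(x^*)|\le C\Big(s\,\Big\|\nabla f(x)+\sum_iy_i\nabla h_i(x)\Big\|+\sum_iy_ih_i(x)^-+\nu(x)^{1/b}\Big).$$

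*For analytic data this holds for all $y\ge0$.*

*Proof.* By (6), $\phi_0^-\le K\nu^{1/b}$ and $\gamma s^a\le\phi_0^++K\nu^{1/b}$, so it suffices to bound $\phi_0^+$. Use (3) with $\lambda=(1,y)$. For small $s$ the remainder is at most $\frac\gamma2s^a\le\frac12(\phi_0^++K\nu^{1/b})$, and $\frac12\phi_0^+$ is absorbed on the left. $\square$

Error bounds for the KKT system, such as those in [9], require $y$ to be near a set of optimal multipliers. In (8) that set may be empty.

**3.2. Generic Families.** We next show that infinite order is pathological in a precise sense. A *$d$-parameter family* is a $C^\infty$ map $(f,G,H,g,c)$ defined on $R^n\times R^d$. The space of these maps carries the Whitney $C^\infty$ topology.

We need a fact from singularity theory. A smooth germ $\phi:(R^n,0)\to(R^r,0)$ is *$\mathcal K$-finite* if the ideal generated by its components and the $r\times r$ minors of its Jacobian contains a power of the maximal ideal. Put $\sigma(x)=\min_{\|\lambda\|=1}\|\sum_i\lambda_i\nabla\phi_i(x)\|$. The minors are $O(\sigma(x))$, so for a $\mathcal K$-finite germ there is an integer $l\ge1$ with

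$$(9)\qquad \|\phi(x)\|+\sigma(x)\ge\|x\|^l\quad\text{near }0 .$$

Tougeron's theorem (see [19]) states that for all $n$, $r$ and $D$ there are an integer $k$ and an algebraic set of $k$-jets, of codimension greater than $D$, containing the $k$-jet of every germ which is not $\mathcal K$-finite.

**Theorem 2.** *For each $d$ there is a residual set of $d$-parameter families in which every local minimum of (4), for every value of the parameter, has finite order.*

*Proof.* Apply Tougeron's theorem with $D=n+d$ to each nonempty sublist of the scalar functions in $(f,G,H,g,c)$, viewed as functions of $x$ with constant terms removed. The excluded jets form finitely many manifolds of codimension greater than $n+d$. By Thom's transversality theorem [11], a residual set of families avoids them everywhere.

Take a member of such a family with a local minimum at $0$ and $f(0)=0$. In this proof let $\phi_0=f$, and let $\phi_1,\dots,\phi_r$ be the components of $G,H,g,c$ which vanish at $0$. Choose $l$ so that (9) holds for every nonempty sublist, and put $p=6l(r+3)+2$. By proposition 1 it suffices to prove (7). Suppose instead that $\max\{f(x),\nu(x)\}<s^p$ at points with arbitrarily small $s=\|x\|>0$. Then $f(x)$ and the violation of some branch through $0$ are at most $s^{3l(r+3)}$.

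One of the $r+2$ intervals $(s^{3l(j+1)},s^{3lj}]$, $j=1,\dots,r+2$, contains none of the $r+1$ numbers $|\phi_i(x)|$. For this $j$ let

$$I=\{i:|\phi_i(x)|\le s^{3l(j+1)}\}.$$

If $i\notin I$ then $|\phi_i(x)|>s^{3lj}$. So $\phi_i$ is not an equation of the branch, and it has strictly the sign which the branch requires; for $i=0$ we get $f(x)<0$. These signs persist on the ball of radius $t=s^{3lj+l}$ about $x$.

If $I$ is empty, let $x'=x$. Otherwise (9) gives $\sigma(x)\ge s^l/2$ for the sublist $\phi_I$, whose Jacobian varies by less than $s^l/4$ on that ball. Graves' theorem [7] then says that the image of the ball under $\phi_I$ contains the open ball of radius $ts^l/4$ about $\phi_I(x)$. This contains a neighborhood of $0$, since $\|\phi_I(x)\|=O(ts^{2l})$. So there is $x'$ within $t$ of $x$ with $\phi_i(x')=0$ for $i\in I\setminus\{0\}$, and with $\phi_0(x')<0$ if $0\in I$.

In either case $x'$ is feasible, $f(x')<0$ and $\|x'\|\le2s$. This contradicts local minimality. $\square$

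## 4. THE INTERIOR-POINT PENALTY METHOD

We describe the method by the two properties of its inner solver that we use. The first is the usual stopping test for (5).

**Definition 2.** *A point $x$ is $\epsilon$-stationary for $P_\rho$ if there are $y_0,\dots,y_m\ge0$ with*

$$(10)\qquad \sum_{i=0}^my_i=\rho,\qquad\Big\|\nabla f(x)+\sum_{i=1}^my_i\nabla h_i(x)\Big\|\le\epsilon,\qquad\sum_{i=0}^my_i\big(\nu(x)-h_i(x)\big)\le\epsilon .$$

Every local minimum of $\Phi_\rho$ is $0$-stationary. The *Interior Point Penalty Method* (IPPM) uses penalties $1\le\rho_1\le\rho_2\le\cdots$ tending to infinity, tolerances $\epsilon_k\ge0$, and a step bound $\Delta>0$. The penalties and tolerances may be chosen adaptively.

**Definition 3.** *A run of the IPPM from $x_0$ is a sequence $\{x_k\}$ such that, for $k\ge1$, the point $x_k$ is $\epsilon_k$-stationary for $P_{\rho_k}$ and is reached from $x_{k-1}$ by finitely many steps of length at most $\Delta$. Every inner iterate $x$, including $x_k$, must satisfy*

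$$(11)\qquad \Phi_{\rho_k}(x)\le\Phi_{\rho_k}(x_{k-1})+\epsilon_k .$$

To see that an interior-point solver produces such runs, consider the barrier function of (5),

$$(12)\qquad \beta(x)=\min_{\zeta>\nu(x)}\Big\{f(x)+\rho\zeta-\mu\sum_{i=0}^m\log\big(\zeta-h_i(x)\big)\Big\}.$$

At the minimizing $\zeta$, the numbers $y_i=\mu/(\zeta-h_i(x))$ sum to $\rho$, and $\nabla\beta=\nabla f+\sum_iy_i\nabla h_i$. The last sum in (10) is at most $(m+1)\mu$. Also $\mu/\rho\le\zeta-\nu(x)\le(m+1)\mu/\rho$. With $\mu=\rho^{-2}$ it follows that $|\beta-\Phi_\rho|=O(\rho^{-2}\log\rho)$ on bounded sets.

So for large $\rho$, on a bounded set, definition 3 is met with $\epsilon=1/\rho$ by any method which respects the step bound, keeps $\beta$ at or below its starting value, and stops when $\|\nabla\beta\|\le1/\rho$. This includes primal-dual Newton steps with a line search or trust region on $\beta$. The proof of theorem 3 shows that the inner iterates stay in a fixed ball. Each inner loop is therefore finite for any solver which drives $\|\nabla\beta\|$ to zero along a subsequence when its iterates are bounded.

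## 5. LOCAL CONVERGENCE OF THE IPPM

Throughout this section we make the following assumptions.

*Assumption 1:* $x^*$ is a solution of order $(a,b)$.

*Assumption 2:* The data are $C^q$ near $x^*$, for an integer $q\ge ab$.

*Assumption 3:* $x^*$ is the only minimizer of $f$ over the feasible points of the closed ball $B$ of radius $2\Delta$ about $x^*$.

Assumption 3 follows from assumption 1 when $\Delta$ is small. It prevents a single step from jumping to a distant better solution. We define

$$\theta(\rho)=\rho^{-1/(b-1)},\qquad\Theta(\rho)=\rho^{-a/(q-a)},\qquad\kappa=\frac b{b-1}\Big(1-\frac aq\Big).$$

Since $b\ge2$ and $q\ge ab$, we have $\kappa\ge1$ and $1/\rho\le\theta(\rho)\le\Theta(\rho)$ for $\rho\ge1$. In the two lemmas and in all proofs we normalize $x^*=0$ and $f(x^*)=0$, and write $s=\|x\|$.

**Lemma 1.** *There are $\gamma,C_1>0$ such that for all $x\in B$ and $\rho\ge1$,*

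$$(13)\qquad \gamma s^a+\tfrac12\rho\nu(x)\le\Phi_\rho(x)+C_1\theta(\rho).$$

*Consequently*

$$(14)\qquad s^a+|f(x)|+\rho\nu(x)\le C\big(\Phi_\rho(x)^++\theta(\rho)\big).$$

*Proof.* By assumption 3 and compactness, (6) holds on all of $B$ after increasing $K$ and decreasing $\gamma$. Maximizing over $\nu\ge0$ shows that for each $K'$ there is a constant $C$ with

$$(15)\qquad K'\nu^{1/b}\le\tfrac12\rho\nu+C\theta(\rho).$$

Together with (6) this gives (13). Then (14) follows from $f=\Phi_\rho-\rho\nu$. $\square$

A global minimizer of $\Phi_\rho$ on $B$ has $\Phi_\rho\le0$, so (14) gives its rate of convergence at once. The next lemma is the central step. It says that all approximate stationary points below a ceiling of order $\Theta(\rho)$ are about as good as the global minimizer.

**Lemma 2.** *There is a constant $C_2\ge1$ with the following property. For every $M>0$ there is $\bar\rho$ such that, if $\rho\ge\bar\rho$, $x\in B$ is $\epsilon$-stationary for $P_\rho$, and $\Phi_\rho(x)\le M\Theta(\rho)$, then*

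$$(16)\qquad f(x)^++\rho\nu(x)\le C_2\big(\theta(\rho)+\epsilon\big).$$

*If the data are analytic near $0$, there is a neighborhood $U$ of $0$ in which (16) holds at all $\epsilon$-stationary points, for all $\rho\ge1$.*

*Proof.* From (10) and $\nu\ge0$ we get $\sum_iy_ih_i^+\ge\rho\nu-\epsilon$ and $\sum_iy_ih_i^-\le\epsilon$. Let $U$ be the neighborhood in theorem 1, shrunk to lie in the ball of radius $\min(1,\Delta)$. For $x\in U$, inequality (3) with $\lambda=(1,y_1,\dots,y_m)$ gives

$$f^++\rho\nu\le C(\epsilon+f^-)+2\rho\,\omega(s)s^q .$$

By (6), $f^-\le K\nu^{1/b}$. Using (15), we obtain a constant $C_0\ge1$, independent of $M$, with

$$(17)\qquad f^++\rho\nu\le C_0\big(\theta(\rho)+\epsilon\big)+4\rho\,\omega(s)s^q .$$

This settles the analytic case, where $\omega=0$.

Now let $x\in B$ and $\Phi_\rho(x)\le M\Theta(\rho)$. By (13), $\gamma s^a\le(M+C_1)\Theta(\rho)$. Thus $s\to0$ uniformly as $\rho\to\infty$, and $\rho s^{q-a}$ is bounded by a constant depending on $M$. For large $\rho$ we therefore have $x\in U$ and, by (13) again,

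$$4\rho\,\omega(s)s^q\le\tfrac\gamma2s^a\le\tfrac12\big(f^++\rho\nu+C_1\theta(\rho)\big).$$

Substituting in (17) proves (16) with $C_2=2C_0+C_1$. $\square$

It is essential that $C_2$ does not depend on $M$. We can now prove the main result.

**Theorem 3.** *Let assumptions 1–3 hold and let $A\ge1$. There are $\bar\rho$ and $C$ with the following property. Consider any run of the IPPM with $\rho_1\ge\bar\rho$ and*

$$(18)\qquad \rho_{k+1}\le A\rho_k^\kappa,\qquad\epsilon_k\le A\theta(\rho_k),$$

*from a point with $\|x_0-x^*\|\le\Delta$ and $\Phi_{\rho_1}(x_0)\le f(x^*)+\Theta(\rho_1)$. Then the run converges to $x^*$, and for all $k\ge1$,*

$$(19)\qquad \|x_k-x^*\|^a+|f(x_k)-f(x^*)|+\rho_k\nu(x_k)\le C\rho_k^{-1/(b-1)} .$$

*Proof.* Put $C_3=C_2(1+A)$ and $M=C_3A^2+A$. Take $\bar\rho$ as in lemma 2, and so large that $(M+C_1)\Theta(\bar\rho)\le\gamma\Delta^a$. We show by induction that

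$$(20)\qquad \|x_{k-1}\|\le\Delta,\qquad\Phi_{\rho_k}(x_{k-1})+\epsilon_k\le M\Theta(\rho_k).$$

This holds for $k=1$. Assume it for $k$. If an inner iterate has norm at most $\Delta$, the next one lies in $B$. By (11) it satisfies $\Phi_{\rho_k}\le M\Theta(\rho_k)$, so by (13) its norm is again at most $\Delta$. Hence $\|x_k\|\le\Delta$ and $\Phi_{\rho_k}(x_k)\le M\Theta(\rho_k)$. Lemma 2 now gives

$$(21)\qquad f(x_k)^++\rho_k\nu(x_k)\le C_3\theta(\rho_k).$$

It remains to check that the increase of the penalty does not lift $x_k$ above the next ceiling. By (21),

$$\Phi_{\rho_{k+1}}(x_k)\le C_3\,\theta(\rho_k)\frac{\rho_{k+1}}{\rho_k}=C_3\,\rho_{k+1}\,\rho_k^{-b/(b-1)} .$$

We have $\rho_k\ge(\rho_{k+1}/A)^{1/\kappa}$ and $\frac{b}{(b-1)\kappa}=\frac q{q-a}\le2$. Therefore

$$\Phi_{\rho_{k+1}}(x_k)\le C_3A^2\rho_{k+1}^{\,1-q/(q-a)}=C_3A^2\,\Theta(\rho_{k+1}).$$

Adding $\epsilon_{k+1}\le A\Theta(\rho_{k+1})$ gives (20) for $k+1$. Finally (21) and (14) give (19). $\square$

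The algorithm need not know $a$, $b$ or $q$, since $\rho_{k+1}=10\rho_k$ and $\epsilon_k=1/\rho_k$ always satisfy (18) with $A=10$. By proposition 1, $C^2$ data suffice at a non-KKT point satisfying the QGC, and $C^4$ data suffice for the MPECs in part (iii). For $C^\infty$ data the theorem applies at every solution of finite order, and so at every local minimum in the families of theorem 2.

For each $\rho_1$ the admissible starting points form a neighborhood of $x^*$, which may contain infinitely many other local minima. Consider the following variant of an example of Robinson [17]:

$$\min x^2\quad\text{s.t. } e^{-1/x^2}\sin(1/x)=0,$$

with the constraint function extended by zero at the origin. The origin has order $(2,2)$, and each point $1/(j\pi)$ is a regular local minimum. For fixed $\rho_1\ge\bar\rho$ and large $j$, a run satisfying (18) and started exactly at $1/(j\pi)$ leaves it and converges to $0$. For fixed $j$ and very large $\rho_1$, the constant sequence is a run. So a controlled increase of the penalty avoids traps which a very large penalty does not, and the neighborhood must depend on $\rho_1$.

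The classical convergence theory [10] uses global minimizers of infinitely many subproblems. At a solution of finite order one is enough, even though no penalty need be exact.

**Corollary 2.** *Let assumptions 1 and 2 hold, let $x^*$ be the unique global solution, let $f$ be bounded below, and let $\nu(x)\to\infty$ as $\|x\|\to\infty$. If $\rho_1$ is large enough and $x_0$ minimizes $\Phi_{\rho_1}$ globally to within $\Theta(\rho_1)$, then every run satisfying (18) converges to $x^*$ and satisfies (19). No step bound is needed.*

*Proof.* Choose $\Delta$ so that the bounded set $\{f+\nu\le1\}$ lies in the ball of radius $\Delta$. Assumption 3 holds. In the proof of theorem 3, require also $M\Theta(\bar\rho)\le1$. Then $x_0$ and all inner iterates lie in that ball, which is all that the step bound was used for. $\square$

For analytic data there is no ceiling, so the starting point and the speed at which the tolerances vanish matter much less.

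**Theorem 4.** *Let the data be analytic near a strict local minimum $x^*$, let $(a,b)$ be an order of $x^*$, and let assumption 3 hold. Consider a run with $(\theta(\rho_k)+\epsilon_k)\rho_{k+1}/\rho_k\to0$, for instance one with bounded ratios $\rho_{k+1}/\rho_k$ and $\epsilon_k\to0$. If $x^*$ is a limit point of the run, then the run converges to $x^*$, and the left side of (19) is $O(\theta(\rho_k)+\epsilon_k)$.*

*Proof.* Let $U$ be as in lemma 2. If $x_k\in U$, then by (16) and (11) all inner iterates of the next subproblem satisfy

$$\Phi_{\rho_{k+1}}\le C_2\big(\theta(\rho_k)+\epsilon_k\big)\rho_{k+1}/\rho_k+\epsilon_{k+1}.$$

The right side tends to zero. For large $k$, the step bound and (13) then show successively that each inner iterate lies in $U$. Since $x_k\in U$ for infinitely many $k$, this holds for all large $k$. Now (16) and (14) give the result. $\square$

**5.1. Dynamic Updates.** We now let the penalty change after every step, with no stopping test. Here we use the elastic-mode step for (5). Given $x_k$ and $\rho_k$, set $x_{k+1}=x_k+d_k$, where $d_k$ minimizes

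$$(22)\qquad Q_k(d)=f(x_k)+\nabla f(x_k)^Td+\rho_k\max_{0\le i\le m}\big\{h_i(x_k)+\nabla h_i(x_k)^Td\big\}+\tfrac12d^TW_kd .$$

For positive definite $W_k$ this is a convex quadratic program. Let $\Lambda>0$ be a Lipschitz constant for all the gradients on $B$.

**Theorem 5.** *Let assumptions 1–3 hold and let $A\ge1$. There are $\bar\rho$ and $C$ with the following property. Suppose $\rho_0\ge\bar\rho$, $\rho_k\to\infty$, the $W_k$ are symmetric, and*

$$0\le\rho_{k+1}-\rho_k\le A\theta(\rho_k),\qquad2\Lambda\rho_kI\preceq W_k\preceq A\rho_kI .$$

*If $\|x_0-x^*\|\le\Delta$ and $\Phi_{\rho_0}(x_0)\le f(x^*)+\theta(\rho_0)$, then $x_k\to x^*$ and (19) holds.*

*Proof.* Write $\theta_k=\theta(\rho_k)$ and $M=\max\{C_1,160A^2C_2^2\}$. By (14) it suffices to show, for large $\bar\rho$, that $\|x_k\|\le\Delta$ and $\Phi_{\rho_k}(x_k)\le M\theta_k$ for all $k$. Assume this for $k$.

From $Q_k(d_k)\le Q_k(0)$ we get

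$$\Lambda\|d_k\|^2\le\nu(x_k)+\|\nabla f(x_k)\|\,\|d_k\|/\rho_k .$$

By (13), $\nu(x_k)$ is small, so $\|d_k\|\le\Delta$ if $\bar\rho$ is large. Thus $x_{k+1}\in B$, and the lower bound on $W_k$ gives $\Phi_{\rho_k}(x_{k+1})\le Q_k(d_k)$.

Let $y_0,\dots,y_m\ge0$ be the multipliers of (22), which sum to $\rho_k$. The optimality conditions give $v:=\nabla f(x_k)+\sum_iy_i\nabla h_i(x_k)=-W_kd_k$ and

$$(23)\qquad D_k:=\Phi_{\rho_k}(x_k)-Q_k(d_k)=\sum_{i=0}^my_i\big(\nu(x_k)-h_i(x_k)\big)+\tfrac12v^TW_k^{-1}v\ge0 .$$

So $\Phi_{\rho_k}(x_{k+1})\le M\theta_k$, and (13) gives $\|x_{k+1}\|\le\Delta$ and $\rho_k\nu(x_{k+1})\le4M\theta_k$.

Put $t=(\rho_{k+1}-\rho_k)/\rho_k$. Then $t\le A\theta_k/\rho_k\le1/10$ for large $\bar\rho$, and $\theta_{k+1}\ge(1-t)\theta_k$. Hence

$$(24)\qquad \Phi_{\rho_{k+1}}(x_{k+1})-M\theta_{k+1}\le\Phi_{\rho_k}(x_k)-M\theta_k-D_k+5Mt\theta_k .$$

If $\Phi_{\rho_k}(x_k)\le M\theta_k/2$, the right side is nonpositive. Otherwise let $\epsilon=M\theta_k/(4C_2)$, which is at most $1$ for large $\bar\rho$. Since $C_2(\theta_k+\epsilon)\le M\theta_k/2$, lemma 2 shows that $x_k$ is not $\epsilon$-stationary. So either the sum in (23) or $\|v\|$ exceeds $\epsilon$, and

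$$D_k\ge\frac{\epsilon^2}{2A\rho_k}=\frac{M^2\theta_k^2}{32AC_2^2\rho_k}\ge\frac{5MA\theta_k^2}{\rho_k}\ge5Mt\theta_k .$$

The right side of (24) is again nonpositive. $\square$

Since $\theta(\rho)\ge1/\rho$, the rule $\rho_k=\sqrt{\rho_0^2+k}$ is admissible for every $a$ and $b$.

## 6. SHARPNESS OF THE RESULTS

We show that the rate, the smoothness and the exponent $\kappa$ in theorem 3 cannot be improved.

**Theorem 6.** *Let $a\ge1$ and $b\ge2$ be integers. Each of the following occurs for some problem with a solution of order $(a,b)$ at the origin.*

*(i) The data are polynomials, and for any penalties there is a run on which each term on the left of (19) is a positive constant times $\theta(\rho_k)$.*

*(ii) There is one variable, and the data have locally Lipschitz derivatives of order $ab-1$. Whatever the penalties, every run which starts at some $x_0>0$ and moves along continuous paths on which the current $\Phi_{\rho_k}$ is nonincreasing stays away from $0$.*

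*(iii) Given an integer $q\ge ab$ and $\kappa'>\kappa$, the data are $C^q$. For every large $\rho_1$ there is a run with $\rho_{k+1}=\rho_k^{\kappa'}$ which satisfies all other hypotheses of theorem 3, consists of exact local minima, and converges to a point other than $0$.*

*Proof.* (i) Take $f=-u^a$, $h_1=u^{ab}$ and $h_2=-u$. Then $f+2\nu^{1/b}\ge|u|^a$ for $|u|\le1$. On $u>0$ the function $\Phi_\rho$ is unimodal, and at its minimizer $u^a=(b\rho)^{-1/(b-1)}$ and $\rho\nu=u^a/b$. These minimizers form the required run.

(ii) In the same problem replace $h_1$ by

$$h_1(u)=u^{ab}\big(2+\sin(3ab\log u)\big)\ \text{ for } u>0,\qquad h_1(u)=0\ \text{ for } u\le0 .$$

The growth inequality still holds, and the derivative of order $ab$ is bounded near $0$. At the points $u_j\downarrow0$ where $\cos(3ab\log u_j)=-1$ we have $h_1'(u_j)<0$. Hence $\Phi_\rho'(u_j)<0$ for every $\rho$, and no continuous descent path crosses $u_j$ from right to left. Such runs exist because $\Phi_\rho(u)\to\infty$ as $u\to\infty$.

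(iii) Choose a real number $r>q$ with $\frac b{b-1}(1-\frac ar)<\kappa'$. Let $\psi\ge0$ vanish for $v\le0$, be smooth for $v>0$, and satisfy

$$\psi(2v)=2^r\psi(v),\qquad\psi(v)=(v-1)^2\ \text{ on }[3/4,5/4].$$

Then $\psi^{(i)}(v)=O(v^{r-i})$, so $\psi$ is $C^q$. Take

$$f=-u+v^a,\qquad h_1=u^b+\psi(v),\qquad h_2=-u,\qquad h_3=h_1-v .$$

For $|u|,|v|\le1$ we have $|u|\le\nu^{1/b}$ and $v^-\le2\nu^{1/b}$. So $f+6\nu^{1/b}\ge|u|+|v|^a$, and the origin has order $(a,b)$. For $u\ge0$,

$$\Phi_\rho(u,v)=\big(-u+\rho u^b\big)+\big(v^a+\rho\psi(v)+\rho v^-\big).$$

The first bracket is convex, with a negative minimum at $u(\rho)=(b\rho)^{-1/(b-1)}$. Let $x_0=x_1=(u(\rho_1),0)$, a local minimum with $\Phi_{\rho_1}<0$. Since $\kappa'>1$, there is $\gamma'>0$ such that, for large $\rho_1$,

$$(25)\qquad \Phi_{\rho_2}(x_1)\ge\gamma'\rho_1^{\,\kappa'-b/(b-1)} .$$

Choose $w=2^{-j}$ with $2a<\rho_2w^{r-a}\le2^{r-a+1}a$. On $J=[3w/4,w]$ the second bracket equals $v^a+\rho w^{r-2}(v-w)^2$. For $\rho\ge\rho_2$ this is strictly convex, with negative derivative at $3w/4$ and positive derivative at $w$. So it has a minimizer $v(\rho)$ inside $J$, and $v(\rho)\to w$ as $\rho\to\infty$. For $k\ge2$ let $x_k=(u(\rho_k),v(\rho_k))$. These are local minima converging to $(0,w)$.

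We check (11) along continuous paths, so that any step bound can be met. For $k\ge3$ use the segment from $x_{k-1}$ to $x_k$, since $\Phi_{\rho_k}$ is convex on $[0,\infty)\times J$. For $k=2$, first move $u$ to $u(\rho_2)$, which decreases $\Phi_{\rho_2}$. Then move $v$ from $0$ to $v(\rho_2)$. On this second segment

$$\Phi_{\rho_2}\le w^a+C\rho_2w^r\le Cw^a\le C\rho_1^{-\kappa'a/(r-a)} .$$

The choice of $r$ says exactly that $-\kappa'a/(r-a)<\kappa'-b/(b-1)$. By (25), condition (11) holds with $\epsilon_2=0$ for large $\rho_1$. $\square$

Finite order cannot be dropped either. Take $f=-u$ and $h_2=-u$, with $h_1=e^{-1/u}(2+\sin(3/u))$ for $u>0$ and $h_1=0$ otherwise. The data are $C^\infty$ and the origin is the only feasible point. But $h_1'<0$ whenever $3/u$ is a positive multiple of $2\pi$, so the argument of (ii) applies. The convergent sequence of local minima found in [18] exists here, yet no continuous descent method started at $u>0$ can follow it.

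## 7. CONCLUSION

We have shown that an interior-point penalty method, started close enough with a large enough penalty, converges to any solution of order $(a,b)$ when the data have at least $ab$ continuous derivatives. No multipliers, constraint qualification, strict complementarity or second-order condition are needed. This proves the behavior anticipated in [18] for solvers which descend on the penalty function. It also locates the pathologies: for smooth data they occur only at minima of infinite order, which are absent from generic finite-parameter families. Very small increases of the penalty are unnecessary when the data are smooth enough, and they do not restore convergence in general when the data are not.

Three limitations remain. Theorems 3 and 4 count subproblems rather than Newton steps. The threshold $\bar\rho$ comes from curve selection and is not explicit. Finally, a solver which uses a different merit function, as does the inner solver of [18], is covered only if it also enforces (11) and the step bound. Future work could treat such merit functions directly.
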